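# Squashed-entanglement bounds for quantum broadcast channels: tight up to a logarithmic factor for pure loss, arbitrarily loose in general

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum broadcast channel, assisted by local operations and classical communication (LOCC), can supply secret keys and Greenberger–Horne–Zeilinger (GHZ) states to many groups of parties at once. Davis, Shirokov, and Wilde bounded the energy-constrained capacity region for this task by squashed entanglement. We ask how far their bounds can be improved. For the single-mode pure-loss broadcast channel with $m$ receivers, arbitrary transmissivities, and any mean photon constraint, we prove that every rate tuple allowed by their bound is achievable after division by $140\log_2(70m)$. The main tool is a protocol that converts GHZ states on random sets of receivers into GHZ states on prescribed sets. It also shows that the bound is asymptotically exact in a photon-starved limit, for the common rate of disjoint sets of receivers whose weakest members have equal transmissivity. General channels behave differently. For every $m\ge2$, we construct finite-dimensional channels that deliver a perfect GHZ state in one use whenever any two parties share a laboratory, but whose capacity regions lie arbitrarily close to the origin.

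## I. Introduction

In an optical access network, light from one transmitter is divided among many users. Different sets of users may need different keys or entangled states, and these sets may overlap. The performance of such a network is described by a capacity region with one rate for each group and each resource.

For one receiver and pure loss, the problem is settled. Squashed entanglement gave the first general rate-loss bound [TGW14], the unconstrained capacity was found in [PLOB17], and the energy-constrained capacity was found in [Pir26, FMGL26].

For several receivers, Seshadreesan, Takeoka, and Wilde defined the full region and bounded it by multipartite squashed entanglement [STW16]. Davis, Shirokov, and Wilde added energy constraints and evaluated a finite-energy bound for the pure-loss broadcast channel [DSW18]. Achievable rates are less well understood. State merging gives the unconstrained region for sender–receiver pairs [TSW17], and there are general protocols for a single group [SW22]. Recent work determines the conference key capacity of networks of GHZ states [Sun26] and gives new converses for GHZ distillation [IRT26, SE26]. To our knowledge, the best earlier guarantee for the entire pure-loss region comes from building every GHZ state out of the Bell pairs of [TSW17]. That approach is within a factor of order $m$ of the outer bound.

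In this paper, we reduce this factor to $140\log_2(70m)$, for all transmissivities, energies, and rate tuples. If a fraction $\eta_E>0$ of the light is lost, the factor $60\log_2(2/\eta_E)$ also suffices, whatever the number of receivers. No converse can therefore improve the pure-loss bound of [DSW18] by more than these factors. We do not determine whether the logarithm is necessary.

The difficulty is that the groups have to be served together. We give an example in which Bell pairs lose a factor of order $\sqrt m/\log m$, and time sharing among optimal single-group protocols loses more. Our protocol first creates GHZ states on random sets of receivers, detecting loss by photon counting as in [DGCZ00]. It then arranges these states in arrays so that each receiver can cancel the data of the other groups. Matching channel realizations in this way is the idea of ergodic interference alignment [NGJV12]. Related classical protocols for erasure broadcast channels appear in [CPFD14, JMFD16].

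We then show that no approximation guarantee holds for general channels, even with two receivers. Squashed entanglement can already be much larger than distillable key for two parties [CW05, HHHO09]. In our example, however, every bipartition carries a perfect ebit, so even the exact capacities of the cuts do not reveal that the region is small. Gaps between link rates and end-to-end rates are known for key repeaters [BCHW15, BTH26]. There the middle station is untrusted and the links have little or no distillable entanglement, whereas here all parties are trusted.

Section II fixes the model and recalls the results that we use. Section III develops the alignment protocol, and Section IV gives a protocol for receivers who collect many photons. Section V combines them to approximate the pure-loss region. Section VI presents the example for general channels, and Section VII lists open questions.

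## II. Background: Broadcast Protocols and Known Bounds

### A. Protocols and Achievable Rates

Logarithms are base two, except for $\ln$ or where a base is shown. The sender Alice is party $0$, and the receivers form the set $[m]=\{1,\dots,m\}$. A *group* is a set of at least two parties. A *GHZ bit* on a set of parties is the state $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$.

We use the protocols of [DSW18, Sec. VIII]. They consist of $n$ channel uses interleaved with LOCC, with countable message alphabets and a constraint on the average input energy. All parties cooperate. The target is a tensor product, over groups $S$, of $nR_S^E$ GHZ bits and a private state with $nR_S^K$ key bits, and the fidelity must tend to one. We write $R_S=R^E_S+R^K_S$, and we count limits of achievable tuples as achievable. A GHZ bit is itself a private state with one key bit.

Two LOCC operations are used repeatedly. A party can *leave* a GHZ bit by measuring in the Hadamard basis, after which a remaining party corrects the phase. For disjoint $S,S'\subseteq[m]$, Alice can *fuse* GHZ bits on $\{0\}\cup S$ and $\{0\}\cup S'$ into one on $\{0\}\cup S\cup S'$ by measuring and announcing the parity of her two qubits.

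Since Alice can always leave, it suffices to produce states that include her. A *demand* is a family $r=(r_S)$ of non-negative numbers indexed by the non-empty sets $S\subseteq[m]$. It is achievable if GHZ bits on all the sets $\{0\}\cup S$ can be generated simultaneously at rates $r_S$.

### B. The Pure-Loss Broadcast Channel

The channel maps a coherent state $|\alpha\rangle$ to $\bigotimes_i|\sqrt{\eta_i}\,\alpha\rangle$, where $\eta_i>0$. Put $\eta_T=\sum_{i\in T}\eta_i$. The environment receives the fraction $\eta_E=1-\eta_{[m]}\ge0$, and the mean input photon number per use is at most $N\in(0,\infty)$.

The function $g(x)=(x+1)\log(x+1)-x\log x$ is increasing and concave, with $g(0)=0$ and

$$g'(x)=\log(1+1/x),\qquad g(x)=x\,g(1/x),\qquad \log(1+x)\le g(x)\le\log\big(e(1+x)\big).\tag{1}$$

Define

$$U(x)=g\big(N(x+\eta_E/2)\big)-g(N\eta_E/2),\qquad c(x)=g\big(N(x+\eta_E)\big)-g(N\eta_E).$$

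A set $T\subseteq[m]$ *splits* a group if the group has members both inside and outside $T$. The outer bound of [DSW18] is

$$\sum_{S\text{ split by }T}R_S\le U(\eta_T)\qquad\text{for all }T\subseteq[m].\tag{2}$$

Their Theorem 13 displays only the sender–receiver rates, and their Theorem 12 and Remark 6 supply the others. One can also obtain (2) by merging the parties on each side of the cut. This gives a pure-loss channel of transmissivity $\eta_T/(\eta_T+\eta_E)$ and input energy $(\eta_T+\eta_E)N$, to which [DSW18, Remark 3] applies. Using [Pir26, FMGL26] at this step replaces $U$ by $c$, which gains at most a factor of two.

**Lemma 1.** *Let $t_0=\min\{N,1/\eta_E\}$, with $t_0=N$ if $\eta_E=0$. Then $U(x)\le2c(x)$ and $c(x)\le g(t_0x)$. If $\eta_E>0$, then also $c(x)\le\log(1+x/\eta_E)$.*

**Proof.** We have $c'(x)=N\log(1+z)$ with $z=1/(N(x+\eta_E))$. Thus $U'(x)\le N\log(1+2z)\le2c'(x)$ and $c'(x)\le(\log e)/(x+\eta_E)$. Integration gives the first and third claims. The second follows from subadditivity of $g$ if $t_0=N$, and from the third claim and (1) otherwise. ∎

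We rely on two published coding theorems.

**Fact 1** (State merging; [TSW17, Eq. (3) and its evaluation]). *With mean photon number $N$, Alice can generate Bell pairs with all receivers simultaneously at rates $E_i$, provided that $\sum_{i\in T}E_i\le c(\eta_T)$ for all $T\subseteq[m]$.*

**Fact 2** (Multipartite hashing [MS02]). *Consider a state of one qubit per party that is diagonal in the GHZ basis. Let $b_0$ and $b_j$ be the random bits recording the eigenvalues of $X\otimes\cdots\otimes X$ and $Z_0Z_j$. From independent copies, LOCC can distill GHZ bits at rate $1-H(b_0)-\max_{j\geq1}H(b_j)$.*

Applying a random element of the GHZ stabilizer group makes any state GHZ-diagonal and preserves its fidelity with the GHZ bit. The binary entropy of $0.04$ is less than $1/4$. Hence fidelity at least $0.96$ gives rate at least $1/2$, for any number of parties.

## III. Aligning GHZ States on Random Sets of Receivers

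### A. A Linear Code That Can Be Read from Any Slice

Fix positive integers $s$ and $J$, and let $\Omega=\{0,1,\dots,s\}^J$. For $j\in[J]$, let $\mathcal V_j$ consist of the functions $v:\Omega\to\mathbb F_2$ such that $v(\omega)$ does not depend on $\omega_j$, and $v(\omega)=0$ whenever $\omega_k=0$ for some $k\ne j$. This space has dimension $s^{J-1}$.

**Lemma 2.** *Let $w=v_1+\dots+v_J$ with $v_j\in\mathcal V_j$. For every $j$ and every $a\in\{0,\dots,s\}$, the restriction of $w$ to the slice $\{\omega:\omega_j=a\}$ determines $v_j$. In particular, the sum $\mathcal C=\mathcal V_1+\dots+\mathcal V_J$ is direct.*

**Proof.** Define commuting linear operators by $(\Delta_kw)(\omega)=w(\omega)+w(\omega^{(k)})$, where $\omega^{(k)}$ is $\omega$ with its $k$th coordinate set to zero. Then $\Delta_jv_j=0$, and $\Delta_kv_j=v_j$ for $k\neq j$. Consequently,

$$\Big(\prod_{k\ne j}\Delta_k\Big)w=v_j.$$

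At a point of the slice, the left side involves only values of $w$ on that slice. This gives $v_j$ on the slice, and hence everywhere, because $v_j$ does not depend on $\omega_j$. ∎

### B. The Alignment Protocol

**Proposition 1.** *Let $b\ge1$ be an integer, and let $0<t\le2^bN$. Suppose that a demand $r$ satisfies $\sum_{S\ni i}r_S\le t\eta_i$ for every receiver $i$, and put $\lambda=\sum_Sr_S$. Then the demand*

$$b\,2^{-b}\,e^{-\lambda-t\eta_E}\;r$$

*is achievable over the pure-loss broadcast channel.*

**Proof.** We generate GHZ bits on random sets, sort them into arrays indexed by $\Omega$, and apply Lemma 2 coherently to each array.

*Step 1: Generation.* Alice draws and announces a Poisson number $k$ of mean $t$. Over $2^b$ channel uses, she transmits the optical part of

$$2^{-b/2}\sum_{x\in\{0,1\}^b}|x\rangle_A\,|k\rangle_x,$$

where $|k\rangle_x$ has $k$ photons in mode $x$ and vacuum in the other modes. The mean energy per use is $t2^{-b}\le N$. The joint state with the environment is then

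$$\sum_{k_1+\dots+k_m+k_E=k}\sqrt{P(k_1,\dots,k_m,k_E)}\;2^{-b/2}\sum_x|x\rangle_A|k_1\rangle_x\cdots|k_m\rangle_x|k_E\rangle_x,$$

where $P$ is multinomial with probabilities $\eta_1,\dots,\eta_m,\eta_E$.

Each receiver projectively measures the total photon number $k_i$ of his $2^b$ modes and announces it. This reveals $k_E$, and the block is kept only if $k_E=0$. In that case the environment is in the vacuum, and the parties hold $b$ perfect GHZ bits on $\{0\}\cup W$, where $W=\{i:k_i\ge1\}$. We call $W$ the *pattern*. It may be empty.

Because $k$ is Poisson, the numbers $k_1,\dots,k_m,k_E$ are independent and Poisson. We therefore obtain $b2^{-b}e^{-t\eta_E}$ GHZ bits per use. Each pattern contains receiver $i$ with probability $p_i=1-e^{-t\eta_i}$, independently for different $i$.

*Step 2: Sorting.* Fix a large integer $s$. Form a list $S_1,\dots,S_J$ in which each set $S$ occurs $\lfloor sr_S\rfloor$ times, and let $J_i=\{j:i\in S_j\}$. Then $J\le s\lambda$ and $|J_i|\le st\eta_i$. Since $s/(s+1)\ge e^{-1/s}$,

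$$q_i:=1-\Big(\frac s{s+1}\Big)^{|J_i|}\le p_i.$$

Receiver $i$ independently and publicly leaves each of his GHZ bits with probability $1-q_i/p_i$. The patterns now have the product distribution $q$ with marginals $q_i$.

Let $\mathcal A$ be the set of all families $a=(a_{ij})_{i\in[m],\,j\in J_i}$ with entries in $\{0,\dots,s\}$. For $a\in\mathcal A$ and $\omega\in\Omega$, define

$$W(a,\omega)=\{i:\ \omega_j=a_{ij}\text{ for some }j\in J_i\}.$$

If $\omega$ is fixed and $a$ is uniform, then $W(a,\omega)$ has distribution $q$, because different receivers involve different entries of $a$.

A *batch* consists of one GHZ bit with pattern $W(a,\omega)$ for each pair $(a,\omega)\in\mathcal A\times\Omega$. The pattern frequencies in a batch are exactly $q$, and its size does not depend on the number of channel uses. By the law of large numbers, with probability tending to one, all but a vanishing fraction of the GHZ bits can be sorted into batches.

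*Step 3: Extraction.* Fix a batch and a value of $a$. The corresponding $(s+1)^J$ GHZ bits form the state

$$\sum_{w:\Omega\to\mathbb F_2}|w\rangle_A\bigotimes_i\big|w|_{\Omega_i}\big\rangle_{i},\qquad\Omega_i=\bigcup_{j\in J_i}\{\omega:\omega_j=a_{ij}\},$$

up to normalization. Alice measures the coset of $w$ modulo $\mathcal C$ and announces a representative, which all parties subtract. The sum now runs over $w=v_1+\dots+v_J\in\mathcal C$, and Alice relabels her register as $|v_1,\dots,v_J\rangle$.

By Lemma 2, receiver $i$ can reversibly compute each $v_j$ with $j\in J_i$ into a fresh register. He then measures his original register in the Hadamard basis and announces the outcome $z_i$. This multiplies each term by $(-1)^{z_i\cdot w|_{\Omega_i}}$, a phase that Alice removes by a unitary on her register. The remaining state is exactly

$$\bigotimes_{j=1}^J\ \sum_{v_j\in\mathcal V_j}|v_j\rangle_A\bigotimes_{i\in S_j}|v_j\rangle_i.$$

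For each GHZ bit consumed, the number of GHZ bits produced on $\{0\}\cup S$ is

$$\lfloor sr_S\rfloor\,\frac{s^{J-1}}{(s+1)^J}\ \ge\ \frac{\lfloor sr_S\rfloor}{s}\,e^{-\lambda}.$$

We multiply by the rate from Step 1 and let $s\to\infty$. ∎

### C. Disjoint Sets of Receivers

**Corollary 1.** *Let $S_1,\dots,S_L$ be disjoint non-empty sets of receivers, in each of which the smallest transmissivity is $\eta$. Let $R^*$ be the largest common rate of GHZ bits, or of secret key, for the groups $\{0\}\cup S_1,\dots,\{0\}\cup S_L$. With $\delta=N(L\eta+\eta_E)$,*

$$\eta N\max_{b\in\{1,2,\dots\}}b\,e^{-2^b\delta}\ \le\ R^*\ \le\ \frac{U(L\eta)}L\ \le\ \eta N\,g(2/\delta).\tag{3}$$

*In particular, for $\delta\le1/4$,*

$$\log\frac1\delta-\log\log\frac1\delta-2\ \le\ \frac{R^*}{\eta N}\ \le\ \frac{U(L\eta)}{L\eta N}\ \le\ \log\frac1\delta+3.\tag{4}$$

*Thus the ratio of the outer bound to $R^*$ tends to one as $\delta\to0$, uniformly in the number and sizes of the sets.*

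**Proof.** The lower bound in (3) is Proposition 1 with $t=2^bN$ and rate $t\eta$ for each of the $L$ sets. For the upper bound, apply (2) to a set $T$ containing one weakest receiver from each set. With $x=L\eta$, we have $N(y+\eta_E/2)\ge y\delta/(2x)$ for $0\le y\le x$, so that

$$U(x)\le N\int_0^xg'\Big(\frac{y\delta}{2x}\Big)\,dy=Nx\,g(2/\delta).$$

For (4), use (1) and take $b=\lfloor\log(1/\delta)-\log\log(1/\delta)\rfloor\ge1$. Then $2^b\delta\le1/\log(1/\delta)\le 1/b$, which gives $be^{-2^b\delta}\ge b-1$. ∎

**Remark 1.** Take $m=L^2$ receivers in $L$ sets of size $L$, with $\eta_i=1/(L(L+1))$, $\eta_E=1/(L+1)$, and $N\ge(L+1)/4$. Using energy $(L+1)/4$ gives $\delta=1/2$, so (3) and Lemma 1 show that

$$\frac1{4eL}\le R^*\le\frac2L.$$

The total rate of sender–receiver Bell pairs is at most $\log(L+1)$ [TSW17], so fusing them gives a common rate of at most $\log(L+1)/L^2$. By (2) and Lemma 1, a single group cannot exceed $2\log(1+1/L)$ at any energy, so serving one group at a time gives $O(1/L^2)$. Alignment improves on both by a factor $\Omega(\sqrt m/\log m)$.

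## IV. A Layered Protocol for Bright Receivers

Proposition 1 yields a bounded total rate, whereas (2) allows large rates to receivers who collect many photons. For them we use a coherent version of superposition coding [Cov72], in which stronger receivers read more digits of the amplitude, as in [ADT11].

**Proposition 2.** *Let $\ell_1,\dots,\ell_m\ge0$ be integers such that $160\,m\,9^{\ell_i}\le t_0\eta_i$ whenever $\ell_i\ge1$. Put $\ell(S)=\min_{i\in S}\ell_i$. A demand $r$ is achievable over the pure-loss broadcast channel if*

$$\sum_{S:\ \ell(S)\le\ell}r_S\le\frac\ell2\qquad\text{for all integers }\ell\ge0.\tag{5}$$

**Proof.** Let $K=\max_i\ell_i$. In each channel use, Alice sends the optical part of $2^{-K/2}\sum_{x\in\{0,1\}^K}|x\rangle_A|\alpha_x\rangle$, where

$$\alpha_x=\frac{\sqrt{t_0}}4\sum_{\ell=1}^K(-1)^{x_\ell}3^{-\ell}.$$

The energy constraint holds because $\alpha_x^2\le t_0/64$. If $x$ and $x'$ differ within their first $\ell$ digits, then $|\alpha_x-\alpha_{x'}|\ge\sqrt{t_0}\,3^{-\ell}/4$.

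For a given $x$, the quadrature $(\hat a+\hat a^\dagger)/2$ at receiver $i$ is Gaussian with mean $\sqrt{\eta_i}\,\alpha_x$ and variance $1/4$. It deviates from its mean by $z$ or more with probability at most $e^{-2z^2}$. If $\ell_i\ge1$, nearest-point decoding therefore finds $x_1\cdots x_{\ell_i}$ with error probability at most

$$\exp\big(-t_0\eta_i9^{-\ell_i}/32\big)\le e^{-5m}.$$

The receiver decodes coherently, by the isometry $\sum_y|y\rangle\otimes\Pi_y$, where $\Pi_y$ projects onto the decision region of the prefix $y$.

Compare the resulting pure state with

$$|\Theta\rangle=2^{-K/2}\sum_x|x\rangle_A\bigotimes_i\Big(|x_1\cdots x_{\ell_i}\rangle|\sqrt{\eta_i}\,\alpha_x\rangle\Big)\otimes|0\rangle_E.$$

Their inner product is the average over $x$ of $e^{-\eta_E\alpha_x^2/2}$ times the product of the receivers' success probabilities. Since $\eta_Et_0\le1$, it is at least $1-1/128-me^{-5m}>0.98$.

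We next describe an LOCC operation that removes the coherent states from $|\Theta\rangle$ exactly. For real amplitudes, $\langle\beta|\beta'\rangle=\mathbb E\,e^{\mathrm i\xi(\beta'-\beta)}$, where $\xi$ is standard normal. Only finitely many amplitudes occur at a given receiver. By Carathéodory's theorem, these expectations can all be written as one finite average, with weights $\mu_j$ at points $\xi_j$. Hence

$$|\beta\rangle\mapsto\sum_j\sqrt{\mu_j}\,e^{\mathrm i\xi_j\beta}|j\rangle$$

preserves their inner products and extends to an isometry. Each receiver applies it, measures $j$, and announces the result. On $|\Theta\rangle$, the only effect is a known phase depending on $x$, which Alice removes.

This operation turns $|\Theta\rangle$ into a product of $K$ GHZ bits, the one at level $\ell$ being on $\{0\}\cup\{i:\ell_i\ge\ell\}$. On the actual state, each level therefore has fidelity above $0.98^2>0.96$. We apply Fact 2 to each level separately and obtain rate $1/2$ at every level. Each output marginal approaches a pure state, so the joint output approaches their tensor product.

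Finally, serve the sets $S$ in increasing order of $\ell(S)$, always drawing from the lowest level not yet exhausted. By (5), a set $S$ draws only from levels up to $\ell(S)$, and these contain all of its members. The other receivers leave. ∎

## V. The Pure-Loss Bound Is Achievable up to a Logarithmic Factor

**Theorem 3.** *Consider a pure-loss broadcast channel with $m$ receivers, arbitrary transmissivities, and mean photon constraint $N>0$. Let*

$$\Gamma=\min\big\{140\log(70m),\ 60\log(2/\eta_E)\big\},$$

*where the second entry is infinite if $\eta_E=0$. If non-negative rates $(R_S)$ satisfy (2), then all groups $S$ can simultaneously generate GHZ bits at rates $R_S/\Gamma$.*

**Proof.** We first draw two consequences from (2) and identify when Bell pairs are efficient. We then divide the receivers into three classes, each served by its own protocol. The last step treats the dependence on $\eta_E$.

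*Step 1: Consequences of the outer bound.* Define the demand $r_S=R_S+R_{\{0\}\cup S}$, with $R_S=0$ if $|S|=1$. It suffices to achieve $r/\Gamma$. Put

$$f(T)=\sum_{S:\,S\cap T\ne\emptyset}r_S,\qquad u_i=t_0\eta_i.$$

The set $\{i\}$ splits every group containing $i$. A uniformly random subset of $T$ splits each group meeting $T$ with probability at least $1/2$. Averaging (2) over these subsets gives $f(T)\le2U(\eta_T)$. By Lemma 1,

$$f(\{i\})\le2c(\eta_i)\le2g(u_i),\qquad f(T)\le4c(\eta_T)\le4g\Big(\sum_{i\in T}u_i\Big).\tag{6}$$

For $Q\subseteq[m]$, let $r^Q$ be the demand that requests rate $r_S$ on $S\cap Q$ for every $S$ meeting $Q$, with the rates of coinciding sets added.

*Step 2: Bell pairs.* Suppose that $c'(y/m)\le\gamma\,c'(y)$ for $0<y\le\eta_Q$. For $T\subseteq Q$, concavity and $c(0)=0$ give

$$\sum_{i\in T}f(\{i\})\le2m\,c(\eta_T/m)=2\int_0^{\eta_T}c'(y/m)\,dy\le2\gamma\,c(\eta_T).$$

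By Fact 1, every $i\in Q$ can obtain Bell pairs with Alice at rate $f(\{i\})/(2\gamma)$. Fusing them achieves $r^Q/(2\gamma)$.

To estimate $\gamma$, set

$$z=\frac1{N(y+\eta_E)},\qquad\kappa=\frac{y+\eta_E}{y/m+\eta_E}\in[1,m].$$

Since $1+\kappa z$ is at most both $(1+z)^\kappa$ and $\kappa(1+z)$,

$$\frac{c'(y/m)}{c'(y)}=\frac{\log(1+\kappa z)}{\log(1+z)}\le\min\Big\{\kappa,\ 1+\frac{\log\kappa}{\log(1+z)}\Big\}.\tag{7}$$

*Step 3: Dim receivers.* Let $Q_1=\{i:u_i<1/m\}$, so that $\eta_{Q_1}\le1/t_0$. If $y\le\eta_E$, then $\kappa\le2$. If $\eta_E<y\le1/t_0$, then $t_0=N$ and $z\ge1/2$. In either case, (7) is at most $2+2\log m$. Thus $r^{Q_1}/\Gamma_1$ is achievable with

$$\Gamma_1=4+4\log m.$$

*Step 4: Intermediate receivers.* Let $Q_2=\{i:1/m\le u_i<1440m\}$ and $\Lambda=4(12+2\log m)$. By (1), (6), and $1441e<2^{12}$,

$$f(Q_2)\le4g(1440m^2)\le\Lambda,\qquad f(\{i\})\le2u_i\,g(1/u_i)\le2u_i\,g(m)\le\Lambda u_i\quad(i\in Q_2).$$

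Proposition 1 applies to $r^{Q_2}/\Lambda$ with $b=1$, $t=t_0$, and $\lambda\le1$. As $t_0\eta_E\le1$, it achieves $r^{Q_2}/(2e^2\Lambda)$. Since $8e^2<60$, the demand $r^{Q_2}/\Gamma_2$ is achievable with

$$\Gamma_2=720+120\log m.$$

*Step 5: Bright receivers.* Let $Q_3=\{i:u_i\ge1440m\}$. Set $\ell_i=\lfloor\log_9(u_i/(160m))\rfloor\ge1$ for $i\in Q_3$, and $\ell_i=0$ otherwise. For the demand $r^{Q_3}$, the left side of (5) equals $f(T_\ell)$, where $T_\ell=\{i\in Q_3:\ell_i\le\ell\}$. The set $T_0$ is empty. For $\ell\ge1$, each $i\in T_\ell$ has $u_i<1440m\,9^\ell$, and hence

$$f(T_\ell)\le4g(1440m^29^\ell)\le4(12+2\log m+4\ell)\le4\ell(16+2\log m).$$

By Proposition 2, $r^{Q_3}/\Gamma_3$ is achievable with

$$\Gamma_3=128+16\log m.$$

*Step 6: Combining the classes.* Run the three protocols for fractions of time proportional to $\Gamma_1,\Gamma_2,\Gamma_3$. Each obeys the energy constraint. For every $S$, Alice fuses the GHZ bits obtained for the non-empty sets among $S\cap Q_1$, $S\cap Q_2$, and $S\cap Q_3$. This achieves $r$ divided by

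$$\Gamma_1+\Gamma_2+\Gamma_3=852+140\log m\le140\log(70m).$$

*Step 7: The bound in terms of the loss.* Let $\eta_E>0$. If $N\le1$, apply Step 2 with $Q=[m]$. Here $y+\eta_E\le1$, so $z\ge1$ and $\kappa\le1/\eta_E$. By (7) we may take $\gamma=\log(2/\eta_E)$, which suffices.

If $N>1$, put $\Lambda=4\log(2/\eta_E)$. Lemma 1 and (6) give $f([m])\le4\log(1/\eta_E)\le\Lambda$. The derivative $c'(0)=N\log(1+1/(N\eta_E))$ is at most $t_0\log(2/\eta_E)$ if $t_0=N$, and at most $t_0\log e$ if $t_0=1/\eta_E$. Hence $f(\{i\})\le2\eta_ic'(0)\le\Lambda u_i$. As in Step 4, Proposition 1 achieves $r/(2e^2\Lambda)$, and $2e^2\Lambda\le60\log(2/\eta_E)$. ∎

**Remark 2.** The constants have not been optimized. The batches in Proposition 1 are very large, so Theorem 3 concerns capacities and gives no useful guarantee at short blocklengths.

## VI. The Bounds for General Broadcast Channels Can Be Arbitrarily Loose

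For a general channel, [DSW18, Theorem 12 and Remark 6] give one inequality for each partition $\mathbb G$ of the parties into at least two blocks. If the only non-zero rate is the GHZ rate $R$ of all $m+1$ parties, these inequalities read

$$\frac{|\mathbb G|}2\,R\le E_{\rm sq}(\mathbb G)_\sigma.\tag{8}$$

Here $\sigma$ is the joint state of Alice's reference and the channel outputs for some admissible pure input, and $E_{\rm sq}(\mathbb G)$ is the multipartite squashed entanglement among the blocks. This quantity does not increase under LOCC or when blocks are merged, and it equals $|\mathbb G|/2$ on a GHZ bit [STW16, DSW18].

**Theorem 4.** *For all integers $m\ge2$ and $d\ge8$, there is a finite-dimensional broadcast channel with $m$ receivers that has the following properties when its input is unconstrained.*

1. *If any two parties are allowed joint quantum operations, one channel use and LOCC produce a perfect GHZ bit on all parties.*
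2. *For a maximally entangled input, all the inequalities (8) hold with $R=m/(m+1)$.*
3. *When the parties are separate, every achievable tuple of GHZ and key rates satisfies*

$$\sum_S(|S|-1)R_S\le(m+1)^3\,\frac{\log d}{\sqrt d}.\tag{9}$$

In finite dimensions, an unconstrained input is the special case of [DSW18] in which the energy observable is zero.

The construction combines unlockable entanglement [Smo01] with data hiding in symmetric and antisymmetric subspaces [EW02, HHHO09]. The converse uses partial transposition of a local measurement, as in [BCHW15], and comparison with conditionally independent keys, as in [CN04, TW15]. The additional step is to expand the state and choose a different partial transpose for each term.

**Proof.** *Step 1: The state.* For each pair $\pi$ of parties, give one qubit to every party. On these $m+1$ qubits, let $P_{\pi,0}=X^{\otimes(m+1)}$ and $P_{\pi,j}=Z_0Z_j$ for $j\in[m]$. For each $j\in\{0,\dots,m\}$, also give a new $d$-dimensional system to each of the two members of $\pi$, and let $F_{\pi,j}$ swap these two systems.

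The $\nu=m(m+1)^2/2$ operators $G_{\pi,j}=P_{\pi,j}\otimes F_{\pi,j}$ are Hermitian, commute, and square to the identity. Every non-empty product of distinct ones is traceless, because its qubit part is a non-trivial Pauli operator. With $M$ the total dimension,

$$\rho=\frac1M\prod_{\pi,j}(I+G_{\pi,j})$$

is therefore a state, supported on the subspace where every $G_{\pi,j}$ equals one.

*Step 2: The channel.* The channel prepares $\rho$ internally and performs a generalized Bell measurement on its input and Alice's share of $\rho$. It gives each receiver his share of $\rho$ and the measurement outcome.

By definition, one channel use can be simulated by LOCC from one copy of $\rho$. Conversely, if Alice inputs half of a maximally entangled state, her share of $\rho$ is teleported into the half that she retains. A receiver tells her the outcome, and she applies the correction. Thus one use also produces $\rho$.

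*Step 3: Claims 1 and 2.* If the members of $\pi$ can act jointly, they measure all the swaps $F_{\pi,j}$. The outcomes are the eigenvalues of the $P_{\pi,j}$, so local Pauli corrections give a GHZ bit. This proves Claim 1. It follows that $E_{\rm sq}(\mathbb G)_\sigma\ge|\mathbb G|/2$ whenever some block contains two parties. For the partition into singletons, merging two blocks gives $E_{\rm sq}(\mathbb G)_\sigma\ge m/2$. This proves Claim 2.

*Step 4: Local measurements reveal little.* Let $\{E_z\}$ be a countable POVM on $n$ copies whose elements are tensor products of positive operators, one for each party. Omit zero elements, and set

$$p(z)=\operatorname{Tr}\{\rho^{\otimes n}E_z\},\qquad q(z)=M^{-n}\operatorname{Tr}E_z.$$

Expand $\rho^{\otimes n}=M^{-n}\sum_{\mathcal J}G_{\mathcal J}$, where $\mathcal J$ runs over the subsets of the $n\nu$ generators and $G_{\mathcal J}$ is their product. Then

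$$\frac pq=\sum_{\mathcal J}\phi_{\mathcal J},\qquad\phi_{\mathcal J}(z)=\frac{\operatorname{Tr}\{G_{\mathcal J}E_z\}}{\operatorname{Tr}E_z}\in[-1,1].$$

Fix $\mathcal J$. A uniformly random set of parties separates the two ends of each swap with probability $1/2$. Some set therefore separates at least $|\mathcal J|/2$ of the swaps in $G_{\mathcal J}$. Let $\tau$ denote transposition of that set's systems.

Under $\tau$, Pauli operators change at most by a sign, and unseparated swaps are unchanged. A separated swap becomes $d$ times a rank-one projector, so its trace norm drops from $d^2$ to $d$. Since $\{E_z^\tau\}$ is again a POVM,

$$\mathbb E_q|\phi_{\mathcal J}|=M^{-n}\sum_z\big|\operatorname{Tr}\{G_{\mathcal J}^\tau E_z^\tau\}\big|\le M^{-n}\|G^\tau_{\mathcal J}\|_1\le\theta^{|\mathcal J|},\qquad\theta=d^{-1/2}.$$

Because $|\phi_{\mathcal J}|\le1$, this implies $\|\phi_{\mathcal J}\|_{L^\alpha(q)}\le\theta^{|\mathcal J|/\alpha}$ for $\alpha>1$. Jensen's and Minkowski's inequalities now give

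$$D(p\|q)\le\frac\alpha{\alpha-1}\log\|p/q\|_{L^\alpha(q)}\le\frac\alpha{\alpha-1}\,n\nu\log\big(1+\theta^{1/\alpha}\big).$$

As $d\ge8>e^2$, we can choose $\alpha$ with $\alpha/(\alpha-1)=\ln(1/\theta)$. Then $\theta^{1/\alpha}=e\theta$, and

$$D(p\|q)\le n\nu\,e\theta\log(1/\theta)\le n(m+1)^3\frac{\log d}{\sqrt d}.\tag{10}$$

*Step 5: Claim 3.* Consider an adaptive protocol with $n$ channel uses and fidelity at least $1-\varepsilon$. By Step 2, it can be carried out by LOCC on $\rho^{\otimes n}$. Let $Y$ be the complete transcript, including the simulated Bell outcomes. At the end, party $i$ measures all of its GHZ and key registers in the computational basis and obtains $K_i$.

Given the transcript, an LOCC operation is a tensor product of local operations. The outcome $z=(y,k_0,\dots,k_m)$ thus has a POVM element of the form $\bigotimes_iE^{(i)}_{y,k_i}$, and (10) applies. Under $q$, the variables $K_i$ are independent given $Y$. The chain rule for relative entropy therefore gives

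$$D(p\|q)\ge\sum_{i=0}^mH(K_i|Y)_p-H(K_0\cdots K_m|Y)_p.\tag{11}$$

The keys of the target state are uniform, mutually independent, and independent of every extending system [HHHO09]. By Uhlmann's theorem, $p$ is within total variation distance $\sqrt\varepsilon$ of a distribution in which the keys are ideal and independent of $Y$. For that distribution, the right side of (11) equals $n\sum_S(|S|-1)R_S$.

At fixed rates, the key alphabets have logarithmic size $O(n)$. The continuity bound for conditional entropy, which does not depend on the alphabet of $Y$, shows that the right side of (11) differs from its ideal value by $O(n\sqrt\varepsilon+1)$. We combine this with (10), divide by $n$, and let $n\to\infty$ and then $\varepsilon\to0$ to obtain (9). ∎

**Remark 3.** Taking $k$ copies of the channel in parallel, with $d$ sufficiently large, gives at least $k$ ebits per use across every cut and an arbitrarily small total rate. The region is not exactly zero. If the members of $\pi$ measure all their $d$-dimensional systems labelled by $\pi$ in the computational basis, all $m+1$ pairs of outcomes agree with probability $d^{-(m+1)}$, and this event leaves a GHZ bit.

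## VII. Conclusion

For the pure-loss broadcast channel, the squashed-entanglement bound of [DSW18] describes the entire energy-constrained capacity region up to a factor logarithmic in the number of receivers. For the disjoint sets of Corollary 1, it is asymptotically exact as $\delta\to0$. For general broadcast channels, neither the squashed-entanglement bounds nor the exact capacities of the cuts approximate the region within any finite factor, even with two receivers.

It remains open whether the logarithm in Theorem 3 can be replaced by a constant. A simple test case is a lossless channel with $L$ disjoint sets of $L$ receivers, each receiver collecting one photon per use on average. The outer bound permits a total rate of order $\log L$, while Proposition 1 attains a constant. It would also be useful to extend the alignment protocol to thermal noise, where photon counting no longer certifies that nothing was lost. Finally, we do not know whether a broadcast channel can have distillable entanglement across every cut and a capacity region consisting only of the origin.

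## References

- [ADT11] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, IEEE Trans. Inf. Theory 57, 1872 (2011).
- [BCHW15] S. Bäuml, M. Christandl, K. Horodecki, and A. Winter, Nat. Commun. 6, 6908 (2015).
- [BTH26] V. Blakaj, T. Theurer, and K. Horodecki, arXiv:2611.37916.
- [CN04] I. Csiszár and P. Narayan, IEEE Trans. Inf. Theory 50, 3047 (2004).
- [Cov72] T. M. Cover, IEEE Trans. Inf. Theory 18, 2 (1972).
- [CPFD14] L. Czap, V. M. Prabhakaran, C. Fragouli, and S. Diggavi, arXiv:1408.1800.
- [CW05] M. Christandl and A. Winter, IEEE Trans. Inf. Theory 51, 3159 (2005).
- [DGCZ00] L.-M. Duan, G. Giedke, J. I. Cirac, and P. Zoller, Phys. Rev. Lett. 84, 4002 (2000).
- [DSW18] N. Davis, M. E. Shirokov, and M. M. Wilde, Phys. Rev. A 97, 062310 (2018); arXiv:1801.08102.
- [EW02] T. Eggeling and R. F. Werner, Phys. Rev. Lett. 89, 097905 (2002).
- [FMGL26] A. Falco, F. A. Mele, V. Giovannetti, and L. Lami, arXiv:2610.12365.
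- [HHHO09] K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim, IEEE Trans. Inf. Theory 55, 1898 (2009).
- [IRT26] M. Ishihara, W. Roga, and M. Takeoka, arXiv:2611.38674.
- [JMFD16] M. Jafari Siavoshani, S. Mishra, C. Fragouli, and S. N. Diggavi, arXiv:1604.02380.
- [MS02] E. N. Maneva and J. A. Smolin, Contemp. Math. 305, 203 (2002); arXiv:quant-ph/0003099.
- [NGJV12] B. Nazer, M. Gastpar, S. A. Jafar, and S. Vishwanath, IEEE Trans. Inf. Theory 58, 6355 (2012).
- [Pir26] S. Pirandola, arXiv:2610.06832.
- [PLOB17] S. Pirandola, R. Laurenza, C. Ottaviani, and L. Banchi, Nat. Commun. 8, 15043 (2017).
- [SE26] S. Shekhar and D. Elkouss, arXiv:2611.37558.
- [Smo01] J. A. Smolin, Phys. Rev. A 63, 032306 (2001).
- [STW16] K. P. Seshadreesan, M. Takeoka, and M. M. Wilde, IEEE Trans. Inf. Theory 62, 2849 (2016).
- [Sun26] H. Sun, arXiv:2611.32886.
- [SW22] F. Salek and A. Winter, "Distillation of secret key and GHZ states from multipartite mixed states," Proc. IEEE ISIT (2022).
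- [TGW14] M. Takeoka, S. Guha, and M. M. Wilde, Nat. Commun. 5, 5235 (2014).
- [TSW17] M. Takeoka, K. P. Seshadreesan, and M. M. Wilde, Phys. Rev. Lett. 119, 150501 (2017); arXiv:1706.06746.
- [TW15] H. Tyagi and S. Watanabe, IEEE Trans. Inf. Theory 61, 4809 (2015).
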